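# Self-Matching Transmission Lines: Nearly Optimal Fixed Admittances for Passive Linear Circuits, and an Adjoint Method for All Nonsingular Ones

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Virtual Transmission Method (VTM) of Wei and Yang tears a circuit into subcircuits that exchange waves over virtual wires. Its speed depends on the admittance matrix $W$ of the wires. This paper gives a randomized rule by which the wires tune themselves. For every nonsingular passive linear circuit, symmetric or not, the rule finds a block-diagonal $W$ with a nearly optimal iteration count. The count is within a constant factor of the best among all fixed positive definite admittances with the same blocks in a prescribed dynamic range. Here VTM may use under-relaxation or averaging, but not Krylov acceleration. The tuning costs the best count, times the block size, times a polylogarithmic factor. An active circuit is first paired with its adjoint, and the paired method solves every nonsingular linear system. Up to the same factors, its cost is at most the iteration count times the overshoot of any stationary VTM with those blocks and that range. As a consequence, a sparse unsymmetrical system is solved in a number of iterations nearly linear in its condition number under the best row and column scaling of bounded range, without knowing that scaling. All results are in exact arithmetic.

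## I. INTRODUCTION

A transmission line works well when it is matched to its load. The same holds for the virtual lines of VTM [1], whose characteristic admittance matrix $W$ acts as a preconditioner. [1] proves convergence for resistor networks and lists five practical choices of $W$. It leaves two questions. The first is how to obtain a good $W$ at an acceptable cost. The second, stated there as an open problem, is how to guarantee convergence for a large unsymmetrical system.

These questions reach beyond circuits. VTM is an algebraic form of the Robin–Schwarz method [2], and hence a Peaceman–Rachford splitting [3]. A general convergence theory is given in [4]. Exact Schur complements are the ideal admittances for a chain of subdomains [5]. Optimized Schwarz methods replace them by cheap operators, which are usually derived by Fourier analysis of a model problem [6, 7]. When no model is available, [8] fits the transmission conditions by probing, and [9] trains a neural network.

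In optimization the same task is called metric selection. [10] minimizes an upper bound on the convergence factor by semidefinite programming or by heuristic equilibration. [11, 12] adapt one scalar parameter during the iteration. To our knowledge, none of these methods is proved to approach the best admittances of a given circuit at a cost comparable to one well-matched solve.

The closest complexity results concern diagonal scaling. For a symmetric positive definite (SPD) matrix, [13] finds a nearly optimal scaling in time nearly linear in the number of nonzeros and polynomial in the optimal condition number. [14] computes optimal two-sided scalings through semidefinite programs. [15] shows that optimal block-diagonal preconditioning is geodesically convex. The common difficulty is circular: to evaluate a bad preconditioner, one seems to need an accurate solution of the badly preconditioned system.

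This paper avoids the circle. Each wire only examines the error that survives a short run. It compares the voltage energy and the current energy of this error, and moves its admittance toward balance. Suppose that wires are coupled in bundles of at most $b$, and that the competing admittances lie between $e^{-\Lambda}$ and $e^{\Lambda}$. We prove three results, each with high probability.

1. For a nonsingular passive linear circuit, the rule finds a $W$ whose iteration count is within a constant factor of the best fixed SPD choice. The count refers to VTM with averaging. Tuning costs this best count times $b$ times a polynomial in $\Lambda$ and logarithms (Theorem 1).
2. After pairing with the adjoint circuit, the rule solves every nonsingular linear circuit. Up to the same factors and the overshoot of the competitor, it is as fast as any stationary VTM in the range, even one with indefinite or unsymmetrical admittances (Theorem 2).
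3. A matrix with a bounded number of nonzeros per row and column is solved in $\tilde O(\kappa)$ iterations. Here $\kappa$ is its condition number after the best two-sided diagonal scaling in the range (Corollary 1).

The pairing modifies VTM. Example 3 shows that, for uncoupled wires, some modification is unavoidable.

Several ingredients are known. Convexity of a scaled matrix norm is in [16]. Steepest descent in the maximum norm follows [17], and regularized descent over positive definite matrices follows [18]. Learning from slowly decaying errors is the principle of adaptive multigrid [19]. The adjoint network comes from [20]. The new ingredient is a convex potential that controls the iteration count, and whose gradient can be measured by short runs even when the current wires are very badly matched.

Sections II and III describe the torn circuit and its wires. Section IV relates the iteration count to a matrix norm, and Section V treats active circuits. Section VI gives the algorithm, Section VII the theorems, and Section VIII the examples. Section IX concludes. The main theorem is proved in the appendix.

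## II. LINEAR SYSTEM OF THE TORN CIRCUIT

Let $Ax=f$ be a real linear system with $A$ nonsingular. Wire tearing replaces a node by several copies and joins them by a tree of wires. This includes multilevel tearing, that is, cross points.

Let $R$ be the matrix that assigns the voltage of each node to all its copies. The subcircuits form a block-diagonal matrix $\hat A$ and a source $\hat f$, with $R^T\hat AR=A$ and $R^T\hat f=f$. The blocks of $\hat A$ may be singular.

There are $m\ge1$ wires, each with an end 1 and an end 2. The matrix $B_a$ has one column per wire, which selects the copy at end $a$. With inflow currents $j_a$ and port voltages $u_a$, the subcircuits satisfy

$$\hat A\hat x=\hat f+B_1j_1+B_2j_2,\qquad u_a=B_a^T\hat x. \tag{1}$$

Write

$$u_1=u-r,\quad u_2=u+r,\quad j_1=s-i,\quad j_2=s+i. \tag{2}$$

We call $z=(u,i)$ the *state* of the wires and $g=(s,r)$ their *defect*. The original circuit is the case $g=0$.

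**Lemma 1**: For every defect $g$, (1) and (2) have exactly one solution. Its state is

$$z=z^*+Kg, \tag{3}$$

where $z^*$ is the exact state and the $2m\times2m$ matrix $K$ does not depend on $\hat f$.

Proof: $B_2-B_1$ is the incidence matrix of a forest. It is injective, and its range is $\ker R^T$. So the solutions of $(B_2-B_1)^T\hat x=2r$ are $\hat x_0+Rx$ for some $\hat x_0$. Equation (1) reads

$$\hat A\hat x-\hat f-(B_1+B_2)s=(B_2-B_1)i.$$

It has a solution $i$, necessarily unique, exactly when $R^T$ annihilates the left side. This is a linear system for $x$ with matrix $A$. Linearity gives (3). End of proof.

The torn circuit is *passive* if $K+K^T\succeq0$. For $\hat f=0$ we have $\hat x^T\hat A\hat x=u_1^Tj_1+u_2^Tj_2=2g^TKg$. So $\hat A+\hat A^T\succeq0$ is sufficient, and resistor networks are passive.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_1$ is the trace norm.

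## III. TRANSMISSION LINE

The wires are grouped into *bundles* of at most $b$ wires. All wires of a bundle have end 1 in one subcircuit and end 2 in one subcircuit. A matrix $W$ is *admissible* if it is SPD and block diagonal over the bundles. Uncoupled wires are the case $b=1$.

In one VTM iteration, the subcircuits receive waves $a_1,a_2$ and solve (1) with $j_1+Wu_1=a_1$ and $j_2+Wu_2=a_2$. They then send

$$a_1^+=Wu_2-j_2,\qquad a_2^+=Wu_1-j_1. \tag{4}$$

Factor $W=C^TC$ with $C$ block diagonal, and set

$$E=\mathrm{diag}(C,C^{-T}),\qquad K_C=EKE^T,\qquad w=\tfrac12\big(C^{-T}(a_1+a_2),\;C^{-T}(a_2-a_1)\big).$$

**Lemma 2**: For a passive circuit and admissible $W$, the iteration is well defined. The error in $w$ is multiplied by

$$\Phi=(K_C-I)(K_C+I)^{-1},\qquad \|\Phi\|\le1. \tag{5}$$

Proof: By (2) and (4), $w=Ez+E^{-T}g$ and $w^+=Ez-E^{-T}g$. Passivity gives, for every vector $y$,

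$$\|(K_C+I)y\|^2\ \ge\ \|K_Cy\|^2+\|y\|^2\ \ge\ \|(K_C-I)y\|^2. \tag{6}$$

So $K_C+I$ is invertible, and (3) gives the result. End of proof.

$\Phi$ is a product of maps, each acting within single bundles or single subcircuits. The same is true of $\Phi^T$, which uses the transposed subcircuit solves. We count one application of $\Phi$ or $\Phi^T$ as one *iteration*.

## IV. PHYSICAL BACKGROUND

Let $N(W)$ be the least $k$ such that some convex combination of $I,\Phi,\dots,\Phi^k$ has norm at most $1/2$. This is the number of iterations needed to halve every error. It allows plain VTM, any sequence of relaxation factors in $[0,1]$, and any averaging of iterates. Define the *gain*

$$\gamma(W)=\max(1,\|K_C\|).$$

The singular values of $K_C$ do not depend on the choice of the factor $C$.

**Lemma 3**: For a passive circuit, $\gamma(W)/4\le N(W)\le4\gamma(W)$. The mean of $I,\Phi,\dots,\Phi^k$ has norm at most $1/2$ whenever $k+1\ge4\gamma(W)$.

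Proof: We have $(I-\Phi)^{-1}=(K_C+I)/2$. By (6), its norm lies between $\gamma/2$ and $\gamma$. The mean equals $(I-\Phi^{k+1})(I-\Phi)^{-1}/(k+1)$, so its norm is at most $2\gamma/(k+1)$.

Conversely, let $q(\Phi)$ be a convex combination of degree $k$ and norm at most $1/2$. Then $I-q(\Phi)=(I-\Phi)q_1(\Phi)$ with $\|q_1(\Phi)\|\le k$. Hence $\gamma/2\le\|(I-\Phi)^{-1}\|\le2k$. End of proof.

Physically, a circuit settles slowly when a small defect can sustain a large stored energy in the wires. A scalar wire stores $Wu^2$ in its capacitance and $i^2/W$ in its inductance. If the slow errors are mainly capacitive on this wire, $W$ should be lowered. If they are mainly inductive, it should be raised. Section VI makes this rule precise.

## V. ADJOINT PAIRING

A circuit with controlled sources need not be passive. Put $d=(r,s)$ and rewrite (3) as $z=z^*+Hd$.

Let every processor also hold the source-free adjoint of its subcircuit. This is (1) with $\hat A^T$ in place of $\hat A$ and with $\hat f=0$. We mark its variables by primes. The *paired circuit* has two wires for each original wire, with port variables

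$$u_1^\sharp=(u_1,-j_1),\quad u_2^\sharp=(u_2,j_2),\quad j_1^\sharp=(j_1',u_1'),\quad j_2^\sharp=(j_2',-u_2'). \tag{7}$$

A bundle of $b$ wires becomes a bundle of $2b$ wires, which we may subdivide. VTM is applied to the variables (7) exactly as in Section III. Each processor now solves a coupled system containing its own matrix and the transpose.

**Lemma 4**: For every nonsingular $A$, the paired circuit satisfies the conclusion of Lemma 1 and is passive. Its gain for the admittance $C^TC$ is

$$\gamma^\sharp=\max(1,\|CHC^{-1}\|).$$

Proof: By (2) and (7),

$$u^\sharp=z,\qquad r^\sharp=d,\qquad s^\sharp=(s',-r'),\qquad i^\sharp=(i',-u').$$

Lemma 1, applied to $A$ and $A^T$, gives one solution for every $(s^\sharp,r^\sharp)$.

For $\hat f=0$, evaluating $\hat x'^T\hat A\hat x$ in two ways gives $\sum_a(u_a^Tj_a'-j_a^Tu_a')=0$. This says $(Hd)^Ts^\sharp+d^Ti^\sharp=0$ for all $d$. Therefore

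$$K^\sharp=\begin{bmatrix}0&H\\-H^T&0\end{bmatrix}.$$

This matrix is skew. The nonzero blocks of $EK^\sharp E^T$ are $CHC^{-1}$ and its negative transpose. End of proof.

Lemmas 2 and 3 and Theorem 1 use only the conclusion of Lemma 1 and passivity. They therefore apply to the paired circuit.

We next compare the paired circuit with VTM on the original active circuit. Let $W_1,W_2$ be arbitrary real matrices, block diagonal over the bundles. Consider

$$j_1+W_1u_1=a_1,\quad j_2+W_2u_2=a_2,\quad a_1^+=W_1u_2-j_2,\quad a_2^+=W_2u_1-j_1. \tag{8}$$

The method of [1] has $W_1=W_2$. The choice $W_{1,2}=W\pm\Delta$ is the same as moving the block $\Delta$ from one subcircuit to the other. So (8) also covers every re-splitting of the interface matrix within bundles.

Assume that the solves in (8) are well posed, and let $\Psi$ be the iteration matrix acting on $(a_1,a_2)$. Allow a relaxation $\Psi_\theta=(1-\theta)I+\theta\Psi$ with $0<\theta\le1$. Measure errors with any weight $D=\mathrm{diag}(D_1,D_2)$, where $D_1,D_2$ are invertible and block diagonal over the bundles. Define

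$$\Theta=\sum_{k\ge0}\|D\Psi_\theta^kD^{-1}\|,\qquad \Omega=\begin{bmatrix}W_1&-I\\W_2&I\end{bmatrix}.$$

We call $\Theta$ the *settling sum*. If $k$ steps halve every error and no error grows by more than a factor $M\ge1$ on the way, then $\Theta\le2kM$. We say that this scheme has *range* $\Lambda$ if the singular values of $D\Omega$ lie in $[e^{-\Lambda/2},e^{\Lambda/2}]$.

**Lemma 5**: If a scheme (8) has range $\Lambda$ and finite settling sum $\Theta$, then the paired circuit has an admissible $W$ with $e^{-\Lambda}I\preceq W\preceq e^\Lambda I$ and $\gamma^\sharp(W)\le3\Theta$.

Proof: Take $\hat f=0$. Then $\Omega(z-d)=(a_1,a_2^+)$ and $\Omega(z+d)=(a_1^+,a_2)$. With $\Sigma=\mathrm{diag}(-I,I)$, this gives

$$2\Omega z=(I+\Psi)a,\qquad 2\Omega d=\Sigma(I-\Psi)a.$$

Since $z=Hd$,

$$\Omega H\Omega^{-1}=(I+\Psi)(I-\Psi)^{-1}\Sigma=\Big(2\theta\sum_{k\ge0}\Psi_\theta^k-I\Big)\Sigma.$$

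Take $C=D\Omega$. Because $D$ commutes with $\Sigma$, we have $\|CHC^{-1}\|\le2\Theta+1\le3\Theta$. End of proof.

## VI. SELF-MATCHING METHOD

Consider a passive circuit, which may be a paired one. The inputs are a target gain $T\ge1$, a failure probability $\alpha\in(0,1)$, and a range

$$\Lambda\ge p,\qquad\text{where } p=2\lceil\log_2(18m)\rceil. \tag{9}$$

Set

$$\delta=2^{-p}e^{-\Lambda},\qquad \eta=\frac1{256p^2\Lambda},\qquad \zeta=\frac{2^{-p}}{128p^2\Lambda},$$

$$J=\Big\lceil\frac{16\Lambda}{\eta}\ln(p\Lambda2^p)\Big\rceil,\qquad \nu=\Big\lceil18(128p\Lambda)^2\Big(b+2\ln\frac{4mJ}\alpha\Big)\Big\rceil.$$

With $M=K_C/T$, define the filters

$$Q_1=MM^T(I+MM^T)^{-1},\qquad Q_2=M^TM(I+M^TM)^{-1}. \tag{10}$$

They keep the modes whose gain is well above $T$ and damp those well below it. The cost of applying them depends on the target $T$, and not on the present gain.

**Lemma 6**: For every admissible $W$, there are symmetric matrices $\bar Q_1,\bar Q_2$ with $\|\bar Q_a-Q_a\|\le\zeta$ that can be applied to a vector in $O(T\log(1/\zeta))$ iterations. No inner products are needed.

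Proof: Let $V_+=I+\Phi$, $V_-=T(I-\Phi)$ and $Z=V_+^TV_++V_-^TV_-$. By (5), $M=V_+V_-^{-1}$, so $Z=V_-^T(I+M^TM)V_-$. Hence

$$Q_1=V_+Z^{-1}V_+^T,\qquad Q_2=I-V_-Z^{-1}V_-^T.$$

The matrix $Z$ lies between $2(I+\Phi^T\Phi)$ and $T^2$ times this matrix. Its spectrum is therefore in $[2,4T^2]$.

Chebyshev iteration [21] gives a polynomial $\pi$ of degree $O(T\log(1/\zeta))$ with $|1-x\pi(x)|\le\zeta$ on this interval. Replace $Z^{-1}$ by $\pi(Z)$. The difference lies between $\pm\zeta Z^{-1}$, and $V_\pm Z^{-1}V_\pm^T\preceq I$. End of proof.

The method has five steps.

**Step 1.** Set $C=I$. Repeat Steps 2 to 4 for $J$ rounds.

**Step 2.** Compute $\nu$ independent probes

$$y=\bar Q_1^{p/2}\xi+\bar Q_2^{p/2}\xi',$$

where $\xi,\xi'$ are independent standard Gaussian vectors, generated wire by wire.

**Step 3.** Split each probe into its two halves $y=(y^u,y^i)$. Each bundle $\beta$ uses its own entries to form

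$$\hat\nabla_\beta=\frac{2p}\nu\sum_{\text{probes}}\big(y^u_\beta y^{uT}_\beta-y^i_\beta y^{iT}_\beta\big)+2\delta\big(C_\beta C_\beta^T-(C_\beta C_\beta^T)^{-1}\big).$$

**Step 4.** Each bundle sets $C_\beta\leftarrow\exp(-\eta\,\mathrm{sign}\,\hat\nabla_\beta)\,C_\beta$. The sign is applied to the eigenvalues, with $\mathrm{sign}\,0=0$.

**Step 5.** After the last round, compute $\bar Q_1^k\xi$ for a new Gaussian $\xi$, with $k=\lceil22\ln(2m/\alpha)\rceil$. Accept $W=C^TC$ if all entries have magnitude at most $0.85^k$ and $e^{-3\Lambda}I\preceq W\preceq e^{3\Lambda}I$.

For an uncoupled wire, Step 4 multiplies the admittance by $e^{\mp2\eta}$, as suggested in Section IV. The term with $\delta$ keeps it from drifting out of range. The subcircuit matrices change only $J$ times.

Steps 1 to 4 use only communication along wires. Step 5 adds a one-bit global vote. It is needed only when no valid target $T$ is known.

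## VII. CONVERGENCE THEORY

Let $\gamma_\Lambda$ be the least gain among admissible $W$ with $e^{-\Lambda}I\preceq W\preceq e^\Lambda I$. Write $L(T)=\ln(m\Lambda T/\alpha)$.

**Theorem 1** (Self-Matching): Consider a nonsingular passive torn circuit with bundles of at most $b$ wires, and let $\Lambda$ satisfy (9).

(a) Steps 1 to 4 take $O(bT\Lambda^4L(T)^8)$ iterations. If $T\ge\gamma_\Lambda$, then with probability at least $1-\alpha$ they return an admissible $W$ with $\gamma(W)\le2T$ and $e^{-3\Lambda}I\preceq W\preceq e^{3\Lambda}I$.

(b) Run Steps 1 to 5 for $T=1,2,4,\dots$, with $\alpha/(4T)$ in place of $\alpha$, until some $W$ is accepted. With probability at least $1-\alpha$, this takes

$$O\big(b\,\gamma_\Lambda\,\Lambda^4L(\gamma_\Lambda)^8\big)$$

iterations and at most $2+\log_2\gamma_\Lambda$ votes, and the result satisfies $\gamma(W)\le3T<6\gamma_\Lambda$. In particular,

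$$N(W)\le96\,N(W')$$

for every admissible $W'$ with $e^{-\Lambda}I\preceq W'\preceq e^\Lambda I$.

(c) After a successful run of (a) or (b), averaged VTM reaches $\|(z-z^*,g)\|\le\varepsilon\|z^*\|$ for any source in $O(T(\Lambda+\log(1/\varepsilon)))$ iterations.

The proof is in the appendix. Below, $\tilde O$ hides powers of $\Lambda$ and of $L$, and the factor $\log(1/\varepsilon)$. Condition (9) refers to the number of wires of the paired circuit.

**Theorem 2** (Unsymmetrical Systems): Let $A$ be any real nonsingular matrix, with any wire tearing and bundles of at most $b$ wires. Apply Theorem 1(b) and (c) to the paired circuit. With probability at least $1-\alpha$, the state is found to relative accuracy $\varepsilon$ in $\tilde O(b\gamma^\sharp_\Lambda)$ iterations. The number $\gamma^\sharp_\Lambda$ is always finite. Moreover, $\gamma^\sharp_\Lambda\le3\Theta$ for the settling sum $\Theta$ of every scheme (8) of range $\Lambda$.

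Proof: Combine Theorem 1 with Lemmas 4 and 5. Finiteness follows by taking $W=I$. End of proof.

Thus the method converges whether or not a good admittance for the original circuit exists. If one exists in the range, the method matches its settling sum, up to the stated factors, without being told what it is.

**Corollary 1**: Let $A$ have at most $\omega$ nonzeros in each row and column. Suppose that there are diagonal matrices $D_r,D_c$, unknown to the algorithm, with diagonal entries in $[e^{-\Lambda/2},e^{\Lambda/2}]$, such that

$$\|D_rAD_c\|\le1,\qquad \|(D_rAD_c)^{-1}\|\le\kappa.$$

Then, with probability at least $1-\alpha$, the solution of $Ax=f$ is found to relative accuracy $\varepsilon$ in $\tilde O(\omega\kappa)$ iterations. Each iteration takes $O(\mathrm{nnz}(A))$ operations and communicates only along the graph of $A$.

Proof: Make each node a subcircuit with zero matrix. Make each nonzero $A_{kl}$ a subcircuit holding one controlled source. It has a sensing wire from node $l$ and an output wire from node $k$, both with end 1 at the node. Mark the variables of the output wire by bars.

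For $f=0$, (1) and (2) give

$$u=x_l+r,\qquad i=-s,\qquad \bar u=x_k+\bar r,\qquad \bar i=A_{kl}(x_l+2r)-\bar s,$$

$$(Ax)_k=2\sum_{\text{row }k}(\bar s-A_{kl}r)+2\sum_{\text{column }k}s.$$

On every wire of node $k$, let $C$ divide the voltages by $(D_c)_{kk}$ and multiply the currents by $(D_r)_{kk}$. The scaled variables satisfy the same equations with $D_rAD_c$ in place of $A$. Its entries are at most 1 in magnitude.

Each node equation contains at most $3\omega$ defects, and each defect occurs in at most one of them. So $\|x\|\le2\kappa\sqrt{3\omega}\,\|d\|$ in the scaled variables. Each $x_k$ occurs in at most $3\omega$ entries of $z$, and the remaining terms of $z$ have norm at most $3\|d\|$. Hence $\|CHC^{-1}\|\le6\omega\kappa+3$.

Since $C$ is diagonal, Theorem 1 applies to the paired circuit with uncoupled wires. A node solve then consists of weighted sums, and an element solve has constant size. Finally, $x_l=u-r$ and $\|z^*\|\le\sqrt{3\omega}\,e^{\Lambda}\|A^{-1}f\|$. So accuracy in the state gives accuracy in $x$ at the same cost. End of proof.

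## VIII. EXAMPLES

The first three examples have two subcircuits with input admittance matrices $S_1,S_2$. Put $S=S_1+S_2$ and $\Delta=S_2-S_1$. Without sources, (2) gives

$$u=-S^{-1}\Delta r+2S^{-1}s,\qquad i=\tfrac12(S-\Delta S^{-1}\Delta)r+\Delta S^{-1}s. \tag{11}$$

**Example 1.** Take two identical resistor subcircuits with three ports each, and let $c>1$. The ports are grounded through a conductance 1, through conductances $c$ and 1 in series with $c$ at the port, and through a conductance $c$. Then $S_1=S_2=\mathrm{diag}(1,\frac c{c+1},c)$, while the interface block is $\mathrm{diag}(1,c,c)$.

By (11), $K=\mathrm{diag}(S_1^{-1},S_1)$. Every positive multiple of $I$ or of the interface block has gain at least $\sqrt c$. This covers the first four preconditioners of [1]. The choice $W=S_1$ has gain 1, so self-matching takes a number of iterations polylogarithmic in $c$.

**Example 2.** The amplifier ring of [1] with loop gain $-h^2$ has

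$$S_1=\begin{bmatrix}1/2&0\\h&1/2\end{bmatrix},\qquad S_2=\begin{bmatrix}1/2&-h\\0&1/2\end{bmatrix}.$$

For $h=100$, [1] obtains convergence with the admittances $0.5$ and $20000$.

Put $\mu=\sqrt{1+h^2}$. Then $\|S\|=\mu$, $\|S^{-1}\|=1/\mu$ and $\|\Delta\|=|h|$. With $C=\mathrm{diag}(\mu I/\sqrt2,\,I)$, the diagonal blocks of $CHC^{-1}$ have norm at most 1, and the other two have norm at most $\sqrt2$. So $\gamma^\sharp\le1+\sqrt2$ for every $h$. The loop gain enters the cost only through $\Lambda=O(\log(2+|h|))$.

**Example 3.** Let $S_1=S_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. For diagonal $W_1,W_2$, we have $\det(W_a-S_1)=\det(W_a+S_1)$. Therefore

$$|\det\Psi|=\left|\frac{\det(W_2-S_1)\det(W_1-S_2)}{\det(W_1+S_1)\det(W_2+S_2)}\right|=1.$$

No uncoupled wires make the unrelaxed scheme (8) converge. The paired circuit has gain 1 at $W=I$.

**Example 4.** Tear one node into a chain of $m+1$ copies. Ground the first and last copies by unit conductances, and take $W=I$. Waves pass along the chain without reflection, so $\Phi^m=0$ and $\gamma(I)\le4m$ by Lemma 3.

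A source at one end changes the voltage at the other. Any algorithm that communicates along the wires therefore needs $m\ge\gamma_\Lambda/4$ rounds. The linear dependence on $\gamma_\Lambda$ cannot be improved in general.

## IX. CONCLUSION AND FUTURE WORK

For a passive linear circuit with small bundles, a nearly optimal fixed preconditioner for VTM costs only polylogarithmically more than a single solve with the best one in the prescribed range. Adjoint pairing extends the method to every nonsingular linear circuit.

The logarithmic factors and the constants in Section VI are large, and no numerical experiments are reported here. A practical version would need far fewer rounds and probes.

The comparison is with fixed admittances and averaged iterations. It remains open whether a local rule can also compete with the best Krylov-accelerated or time-varying choice. Self-matching for nonlinear circuits is also open.

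## APPENDIX

Here we prove Theorem 1. Define the potential

$$F=F_1+F_2,\qquad F_1=p\sum_{k\ge p}\frac{\mathrm{tr}\,Q_1^k}k,\qquad F_2=\delta\,(\mathrm{tr}\,W+\mathrm{tr}\,W^{-1}).$$

It depends only on $W$. Equivalently, $F_1=\mathrm{tr}\,\varphi(MM^T)$, where $\varphi(x)=p\sum_{k\ge p}\tau^k/k$ and $\tau=x/(1+x)$. Direct calculation gives

$$x\varphi'(x)=p\tau^p,\qquad \tau^p\le\varphi(x)\le p\ln(1+x). \tag{12}$$

In particular, $\mathrm{tr}\,Q_1^p=\mathrm{tr}\,Q_2^p\le F_1$.

The potential almost ignores fast modes and grows only logarithmically with the gain of a slow mode. Its gradient therefore needs to locate the very slow modes, but not to measure how slow they are.

**Lemma 7**: Suppose that $W^*$ is admissible, $e^{-\Lambda}I\preceq W^*\preceq e^\Lambda I$ and $\gamma(W^*)\le T$. Put $F_*=6m2^{-p}$ and $F_0=7mp\Lambda$.

(i) $F(W^*)\le F_*$ and $F(I)\le F_0$.

(ii) If $F(W)\le F_0$, then $e^{-3\Lambda}I\preceq W\preceq e^{3\Lambda}I$.

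(iii) If $F(W)\le3F_*$, then $\gamma(W)\le2T$.

Proof: (i) At $W^*$, the $2m$ eigenvalues of $Q_1$ are at most $1/2$. So $F_1\le4m2^{-p}$, and $F_2\le2m2^{-p}$. At $W=I$ we have $\|K\|\le e^\Lambda T$. By (12), $F_1\le2mp\ln(1+e^{2\Lambda})\le6mp\Lambda$, and $F_2\le1$.

(ii) We have $\|W^{\pm1}\|\le F_0/\delta=7mp\Lambda2^pe^\Lambda$. By (9),

$$\ln(7m)\le0.35\Lambda,\qquad \ln(p\Lambda)\le0.74\Lambda,\qquad \ln2^p\le0.7\Lambda.$$

Their sum is below $2\Lambda$.

(iii) Since $(8/5)^p\ge2^{p/2}\ge18m$, we have $\|Q_1\|^p\le18m2^{-p}\le(4/5)^p$. Hence $\|M\|\le2$. End of proof.

Let $Y$ be symmetric and block diagonal over the bundles. Let $F(t)$ be the potential along $C(t)=e^{tY}C$. On this path,

$$M(t)=e^{tX}Me^{tX},\qquad X=\mathrm{diag}(Y,-Y).$$

Put $P=Q_1^p+Q_2^p$. Let $P^u_\beta$ and $P^i_\beta$ be its diagonal blocks on bundle $\beta$, in the first and second half respectively. Let $\nabla$ be block diagonal with blocks

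$$\nabla_\beta=2p(P^u_\beta-P^i_\beta)+2\delta\big(C_\beta C_\beta^T-(C_\beta C_\beta^T)^{-1}\big).$$

**Lemma 8**: $F(t)$ is convex, $F'(0)=\mathrm{tr}(Y\nabla)$, and for all $t$,

$$|F'(t)|\le4p\|Y\|F(t),\qquad |F''(t)|\le16p^2\|Y\|^2F(t). \tag{13}$$

Proof: We have

$$F_2(t)=\delta\,\mathrm{tr}\big(e^{2tY}CC^T+e^{-2tY}(CC^T)^{-1}\big).$$

This is a positive combination of exponentials whose rates are at most $2\|Y\|$ in magnitude. So it is convex, it satisfies (13), and it contributes the second term of $\nabla$. It remains to treat $F_1$.

*Convexity.* The matrix $e^{tX}$ is unitary for imaginary $t$. By the three-lines theorem, $\ln\|M(t)\|$ is convex for real $t$. Apply the same argument to the exterior powers of $M(t)$. It shows that $\sum_{l\le k}\ln\sigma_l(M(t))$ is convex for every $k\le\mathrm{rank}\,M$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values.

Thus the vector of logarithms of the nonzero singular values at a midpoint is weakly majorized by the mean of these vectors at the endpoints. By (12), the function $y\mapsto\varphi(e^{2y})$ has derivative $2p\tau^p$, so it is increasing and convex. The sum of such a function over the entries of a vector is monotone under weak majorization [22, Ch. II]. Hence $F_1$ is midpoint convex, and it is convex by continuity.

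*First derivative.* We have

$$\frac d{dt}MM^T=XMM^T+MM^TX+2MXM^T. \tag{14}$$

With (12), this gives

$$F_1'=2p\,\mathrm{tr}\big(X(Q_1^p+Q_2^p)\big). \tag{15}$$

This is the first term of $\nabla$. It also shows $|F_1'|\le4p\|Y\|F_1$.

*Second derivative.* Write $Q=Q_1=I-(I+MM^T)^{-1}$. The matrix $(I-Q)M$ times its transpose is $Q(I-Q)\preceq Q$. So $(I-Q)M=Q^{1/2}U$ with $\|U\|\le1$. By (14),

$$\dot Q=(I-Q)XQ+QX(I-Q)+2Q^{1/2}UXU^TQ^{1/2}.$$

The derivative of $\mathrm{tr}(XQ^p)$ is $\sum_{k=0}^{p-1}\mathrm{tr}(XQ^k\dot QQ^{p-1-k})$. Counting the last term of $\dot Q$ twice, this is a sum of $4p$ terms of the form

$$\mathrm{tr}(XQ^aX'Q^{p-a}),\qquad \|X'\|\le\|X\|,\quad 0\le a\le p.$$

Hölder's inequality for Schatten norms [22, Ch. IV] bounds each term in magnitude by $\|X\|^2\,\mathrm{tr}\,Q^p$. The same argument with $M^T$ applies to $Q_2$. By (15), $|F_1''|\le16p^2\|Y\|^2F_1$. End of proof.

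Let $\hat\nabla$ be the block-diagonal matrix with blocks $\hat\nabla_\beta$ from Step 3.

**Lemma 9**: With probability at least $1-\alpha$, every round that starts with $F\ge2F_*$ satisfies

$$\|\hat\nabla-\nabla\|_1\le\frac F{16\Lambda}.$$

Proof: Condition on the earlier rounds. The probes are independent centered Gaussian vectors with covariance $\bar P=\bar Q_1^p+\bar Q_2^p$. By Lemma 6,

$$\|\bar P-P\|\le2\big((1+\zeta)^p-1\big)\le4p\zeta.$$

We use the following bound [23, Theorem II.13]. For $k\le\nu$, all singular values of a $\nu\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt\nu$, except with probability $2e^{-t^2/2}$.

Take $t^2=2\ln(4mJ/\alpha)$ and $\varepsilon_0=1/(128p\Lambda)$. The choice of $\nu$ gives $(\sqrt b+t)/\sqrt\nu\le\varepsilon_0/3$. Let $G$ be one of the at most $2m$ diagonal blocks of $\bar P$ used in Step 3. Except with probability $\alpha/(2mJ)$, its sample covariance is

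$$G^{1/2}(I+\Gamma)G^{1/2},\qquad\|\Gamma\|\le\varepsilon_0.$$

The sampling error then has trace norm at most $\varepsilon_0\,\mathrm{tr}\,G$. A union bound covers all blocks in all $J$ rounds.

Since $\mathrm{tr}\,P\le2F$,

$$\|\hat\nabla-\nabla\|_1\le2p\big(\varepsilon_0\,\mathrm{tr}\,\bar P+2m\|\bar P-P\|\big)\le4p\varepsilon_0F+32mp^2\zeta=\frac F{32\Lambda}+\frac{m2^{-p}}{4\Lambda}.$$

If $F\ge2F_*=12m2^{-p}$, the last term is below $F/(32\Lambda)$. End of proof.

**Proof of Theorem 1(a).** Take $W^*$ as in Lemma 7, and assume the event of Lemma 9. We claim that a round starting with $F\le F_0$ ends with

$$F^+\le\max\Big(3F_*,\ \big(1-\tfrac\eta{16\Lambda}\big)F\Big). \tag{16}$$

Step 4 follows the path with $Y=-\mathrm{sign}\,\hat\nabla$ up to $t=\eta$, and $\|Y\|\le1$. By (13), $F(t)\le e^{4p\eta}F\le\frac32F$ on this path. This proves (16) when $F<2F_*$.

Now let $F\ge2F_*$. Define the symmetric block-diagonal matrix $Y^*$ by $e^{2Y^*}=C^{-T}W^*C^{-1}$. Its path reaches $W^*$ at $t=1$. Lemma 7(ii) gives $\|Y^*\|\le2\Lambda$. By convexity,

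$$\mathrm{tr}(Y^*\nabla)\le F_*-F\le-F/2,\qquad\text{so}\qquad\|\nabla\|_1\ge\frac F{4\Lambda}.$$

For the direction actually taken, Lemma 9 gives

$$\mathrm{tr}(Y\nabla)\le-\|\nabla\|_1+2\|\hat\nabla-\nabla\|_1\le-\frac F{8\Lambda}.$$

Taylor's theorem and (13) now give

$$F^+\le F-\frac{\eta F}{8\Lambda}+16p^2\eta^2F=\Big(1-\frac\eta{16\Lambda}\Big)F.$$

This proves (16).

Since $3F_*\le F_0$, the potential never exceeds $F_0$. Since $F_0/(3F_*)\le p\Lambda2^p$, it is at most $3F_*$ after $J$ rounds. Lemma 7(ii) and (iii) give the stated properties of $W$.

For the cost, write $L=L(T)$, so that $p=O(L)$. There are $J=O(\Lambda^2L^3)$ rounds, each with $\nu=O(b\Lambda^2L^3)$ probes. A probe needs $p$ filter applications, and each takes $O(TL)$ iterations. The product is $O(bT\Lambda^4L^8)$.

**Proof of Theorem 1(b).** We first examine Step 5, noting that $\zeta\le0.01$.

If $\gamma(W)\le2T$, then $\|\bar Q_1\|\le0.81$. The test on the entries can fail only if $\|\xi\|>(85/81)^k$. By Markov's inequality, this has probability at most $2m(81/85)^{2k}\le\alpha$.

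If $\gamma(W)>3T$, then $\|\bar Q_1\|\ge0.89$. Since $\bar Q_1$ is symmetric, some entry of $\bar Q_1^k\xi$ has magnitude at least $0.89^k|\chi|/\sqrt{2m}$, where $\chi$ is a standard normal variable. The test then passes with probability at most $\sqrt{2m}\,(85/89)^k\le\alpha$.

With $\alpha/(4T)$ in trial $T$, the failure probabilities of all tunings and tests sum to at most $\alpha$. Outside these failures, every accepted $W$ has $\gamma(W)\le3T$. By (a), acceptance occurs no later than the first trial with $T\ge\gamma_\Lambda$, and that trial has $T<2\gamma_\Lambda$. The cost of the trials is dominated by a geometric series. Finally, Lemma 3 gives

$$N(W)\le24\gamma_\Lambda\le24\gamma(W')\le96N(W').$$

**Proof of Theorem 1(c).** Start from $w=0$, so that the initial error is $-Ez^*$. Run $\lfloor12T\rfloor$ iterations, replace $w$ by the mean of the iterates including the starting one, and repeat. By Lemma 3, each cycle halves the error.

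For a wave error $e_w$, the subcircuit solutions satisfy

$$E(z-z^*)=\tfrac12(I+\Phi)e_w,\qquad E^{-T}g=\tfrac12(I-\Phi)e_w.$$

These two vectors together have norm at most $\|e_w\|$. Since $\|E^{\pm1}\|\le e^{3\Lambda/2}$, after $k$ cycles

$$\|(z-z^*,g)\|\le e^{3\Lambda}2^{-k}\|z^*\|.$$

So $O(\Lambda+\log(1/\varepsilon))$ cycles suffice. End of proof.
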